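# Delayed Flooding: Only Line-Like Networks Escape the Inverse-Diameter Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

SeedFlood delivers every client's zeroth-order gradient to every other client. Its delayed variant moves messages a few hops per round, so the delays form a graph metric. We ask on which networks this variant tolerates step sizes far above $1/(LD)$, the scale given by standard delay analysis for smoothness $L$ and diameter $D$. For smooth convex losses, this happens if and only if the graph metric is close to that of a line and the relative variance of the estimator is small compared with $nD$, where $n$ is the number of clients. The gain is at least log-squared and at most polynomial in an explicit parameter, and both behaviors occur. With exact gradients, the largest stable step is exactly $n/L$ on a path, of order $\log^2 n/(nL)$ on a triangular prism, and of order $1/(nL)$ on a ring.

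## 1 Introduction

Kim, Lee and Lee [1] encode a zeroth-order gradient as a seed and a scalar, which is cheap enough to flood through a whole network. If each flood finishes before the next gradient is computed, their method SeedFlood has the same dynamics on every topology. To avoid waiting $D$ hops per round, they also test *delayed flooding*, in which training continues while messages travel. They give no analysis of this variant.

General analyses of stale gradients use a bound on the delay and lead to steps of order $1/(LD)$. Flooding has more structure. Each client holds its own model, and the delays between clients satisfy the triangle inequality.

This structure can change the answer completely. With exact gradients, cutting one link of a ring doubles its diameter, yet multiplies the largest stable step by order $n^2$. The resulting path tolerates a step $n/2$ times larger than exact flooding does. We explain this effect and determine all networks on which the $1/(LD)$ rule fails.

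Our contributions are as follows.

- **Classification.** One explicit parameter, computed from graph distances and estimator variance, decides whether the rule can be beaten by an unbounded factor.
- **Stability beyond the delay limit.** The positive results cover all smooth convex losses, with heterogeneous clients and zeroth-order noise.
- **Sharp examples.** Prisms attain the lower bound up to a constant, and paths attain the upper bound up to its exponent.

## 2 Background

### 2.1 Delayed flooding

Let $G$ be a connected graph on $n\ge2$ clients, with distances $d_{ij}$ and diameter $D$. Put $\delta_{ij}=\max(d_{ij},1)$. In round $t$, client $j$ computes an estimate $\hat g_j^t$ of $\nabla f_j(x_j^t)$, and then all messages advance one hop. Every client applies every message once, on arrival:

$$x_i^t=x^0-\frac\eta n\sum_{j=1}^n\ \sum_{0\le s\le t-\delta_{ij}}\hat g_j^s.\tag{1}$$

Using $k$ hops per round gives (1) on the graph power $G^k$. Exact flooding is the case of the complete graph.

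### 2.2 Optimization with stale gradients

For one model with delay $\tau$, steps of order $1/(L\tau)$ are sufficient [2, 3] and necessary [4]. Even et al. [5] give step size conditions in terms of local delays for asynchronous gossip. Random staleness can act as momentum [6], and extrapolation matched to a fixed delay restores acceleration [7].

The closest algorithmic work is RelaySum [8], which relays sums along trees with distance-dependent delays. It has a gradient-relaying variant, but its main convergence theorem concerns relayed models. We know of no earlier guarantee for (1) beyond the scale $1/(LD)$, and of no converse for general graphs.

This leaves the question of which networks really need a step of order $1/(LD)$.

## 3 Method

### 3.1 Flooding along a line is a wave equation

Place the clients at integer positions. Let $a_p^t$ be $1/n$ times the total gradient produced at position $p$ in round $t$. The accumulated update $u_p^t=-\eta\sum_{p'}\sum_{s\le t-|p-p'|}a_{p'}^s$ satisfies

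$$u_p^{t+1}+u_p^{t-1}-u_{p+1}^t-u_{p-1}^t=-\eta\,(a_p^{t+1}+a_p^t).$$

Messages in transit therefore store energy, which escapes through the two ends. Our energy is built from the left and right relay sums of [8], used like the wave variables of teleoperation [9]. We combine it with the convexity inequalities behind [10] and a virtual iterate [11].

### 3.2 Escaping energy pays for small defects

On a graph close to a line, distortion and noise inject a little energy. We show that at least a fraction $\exp(-C\sqrt{\eta LD})$ of any oscillation leaks out, which yields the log-squared gain. This is a discrete form of the sidewise estimate that Zuazua [12] used to control semilinear waves.

### 3.3 Stability forces a line

A trace expansion shows that stability at a large step forces almost all clients into clusters of small radius and substantial size. Three clusters forming a nondegenerate triangle are unstable. Menger [13] showed that a metric whose triangles are all degenerate lies on a line, apart from one four-point family. We show that this family is unstable too, and prove the approximate form of Menger's statement that we need.

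## 4 Theoretical Analysis

**Setup.** Each $f_i$ is convex and $L$-smooth, and $f=\frac1n\sum_if_i$ has a minimizer $x^\star$. The estimates are $\hat g_i^t=\nabla f_i(x_i^t)+\xi_i^t$. Given the past, the $\xi_i^t$ are independent and centered, with

$$\mathbb E|\xi_i^t|^2\le M|\nabla f_i(x_i^t)|^2+\sigma^2 .$$

This covers the single-matrix estimator analyzed in [1], in a fixed rank-$r$ subspace and with vanishing perturbation scale. After multiplication by $r^2$, it has $M=r^2-1$ in coefficient space.

Call $\eta$ *stable* if every such instance, with any dimension, $x^0$ and $\sigma$, satisfies

$$\sup_{T\ge1}\ \frac1T\sum_{t<T}\sum_i\mathbb E|\nabla f_i(x_i^t)|^2<\infty .$$

Let $\eta^\star(G,M)$ be the infimum of the positive steps that are not stable. Define the *width* $w$ of $G$ and the *defect* $\varepsilon$ by

$$w=\min_{o\in G}\frac1{n^2}\sum_{i,j}\bigl(d_{ij}-|d_{oi}-d_{oj}|\bigr),\qquad \varepsilon=\frac wD+\frac{M+1}{nD}.$$

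Thus $w$ is the average distance lost when clients are placed on a line according to their distance from a root $o$. Throughout, $c$ and $C$ denote positive universal constants that may change between occurrences.

**Theorem 1 (Classification).** *For every $G$ and every $0\le M\le nD$,*

$$c\log^2(2+1/\varepsilon)\ \le\ \eta^\star LD\ \le\ (2+1/\varepsilon)^C .$$

*For $M>nD$, we have $cn/M\le\eta^\star L\le Cn/M$. Hence, along any sequence of graphs and noise levels, $\eta^\star LD\to\infty$ if and only if $\varepsilon\to0$.*

The upper bounds use only isotropic quadratics, on which finite differences are exact. They also hold for the SeedFlood estimator itself.

**Theorem 2 (Paths).** *Every graph has $\eta^\star\le n/L$, and the path with $M=0$ attains equality. If gradients are exact and $x^\star$ minimizes every $f_i$, then on the path the step $\eta=n/(4L)$ gives*

$$\sum_{t\ge0}\frac1n\sum_i\bigl(f_i(x_i^t)-f_i(x^\star)\bigr)\le\frac{2L}{n}|x^0-x^\star|^2+n^6\bigl(f(x^0)-f(x^\star)\bigr).$$

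Exact flooding is unstable above $2/L$. At any step up to $2/L$, it accumulates loss at least $L|x^0|^2/8$ on $f_i=\mu x^2/2$, however small $\mu$ is. The path therefore gains a factor of order $n$ in sufficiently flat directions.

**Theorem 3 (Prisms).** *Let $G$ be the Cartesian product of a path and a triangle, and let $M\le n$. Then $\eta^\star L=\Theta(\log^2 n/n)$.*

In the stable ranges that we establish, the proofs give the stronger estimate

$$\sum_{t\le T}\sum_i\mathbb E|\nabla f_i(x_i^t)-\nabla f_i(x^\star)|^2\le C'\bigl(|x^0-x^\star|^2+(T+1)(\zeta^2+\sigma^2)\bigr).\tag{2}$$

Here $\zeta^2=\frac1n\sum_i|\nabla f_i(x^\star)|^2$, and $C'$ depends only on $G,M,L,\eta$. In particular, if $\zeta=\sigma=0$ and the losses are strongly convex, every client converges to $x^\star$ in mean square. All proofs are in Appendices A–C.

## 5 Examples

For $M=0$, the theorems give the following thresholds.

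| Network | Order of $D$ | $\eta^\star L$ |
|---|---|---|
| Path | $n$ | exactly $n$ |
| Triangular prism | $n$ | $\Theta(\log^2 n/n)$ |
| Ring | $n$ | $\Theta(1/n)$ |
| Ring, $k\le n/2$ hops per round | $n/k$ | $\Theta(k/n)$ |
| Square mesh | $\sqrt n$ | $\Theta(1/\sqrt n)$ |

The last three rows have $\varepsilon\ge c$. On a ring, pairs on opposite sides of the root, each about halfway to its antipode, lose distance of order $D$. On a mesh, so do pairs displaced along the antidiagonal of the root's largest quadrant. Bounded diameters are covered by $\varepsilon\ge1/(2D^2)$, proved in Appendix B.4.

The path has $\eta^\star LD=1/\varepsilon$, while the prism has $\eta^\star LD=\Theta(\log^2(1/\varepsilon))$. Both growth rates in Theorem 1 therefore occur.

## 6 Limitation

**Worst-case losses.** The geometric counterexamples give different clients different curvatures. Identical losses may allow larger steps. We do not treat nonconvex losses or subspace refreshes.

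**Stability and accuracy.** The constant in (2) can be large, so a stable step need not give a small error under noise or heterogeneity. The gain also requires $M\ll nD$.

**The exponent.** We have not optimized the exponent in Theorem 1. Whether $\eta^\star LD\le C/\varepsilon$ always holds remains open.

## 7 Conclusion

Exact flooding removes the topology from the dynamics, and delayed flooding brings it back through the graph metric. The inverse-diameter rule is necessary on every family of networks that stays away from a line. Near a line, delayed updates travel as waves that lose energy at the ends, and larger steps become stable.

## Appendix A: Stability Near a Line

### A.1 Decomposition of the iterates

Fix a root $o$ attaining $w$. Put $p_i=d_{oi}$ and $\ell_{ij}=|p_i-p_j|\le\delta_{ij}$. Then

$$\varepsilon_0:=\frac1{n^2D}\sum_{i,j}(\delta_{ij}-\ell_{ij})\le1,\qquad \varepsilon=\varepsilon_0+\frac M{nD}.$$

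Let $\varphi_i(e)=f_i(x^\star+e)-f_i(x^\star)-\nabla f_i(x^\star)\cdot e$. Put $e_i^t=x_i^t-x^\star$ and $h_i^t=\nabla\varphi_i(e_i^t)$.

All sequences vanish for $t<0$. A bar denotes the average over clients, and $\partial a^t=a^t-a^{t-1}$. For a horizon $T$, define

$$\langle a,b\rangle=\frac1n\sum_i\sum_{t\le T}\mathbb E[a_i^t\cdot b_i^t],\qquad\|a\|^2=\langle a,a\rangle,\qquad H=\|h\|.$$

A single sequence is treated as constant across clients.

Smooth convex functions satisfy $\nabla\varphi(e)\cdot(e-e')\ge\varphi(e)-\varphi(e')+\frac1{2L}|\nabla\varphi(e)-\nabla\varphi(e')|^2$. In particular, $\varphi_i\ge|\nabla\varphi_i|^2/(2L)$. Hence, for any $y$ and $g_i^t=\nabla\varphi_i(y_i^t)$,

$$\langle g,y\rangle\ge\frac{\|g\|^2}L,\qquad\langle g,\partial y\rangle\ge\frac1{2L}\Bigl(\|\partial g\|^2+\frac1n\sum_i\mathbb E|g_i^T|^2\Bigr).\tag{3}$$

From now on, let $y=u+b$, where for $t\ge0$

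$$u_i^t=-\frac\eta n\sum_j\sum_{s\le t-\ell_{ij}}h_j^s,\qquad b^t=e^0-\eta\sum_{s<t}\min\Bigl(1,\frac{t-s}D\Bigr)\bar\xi^s .$$

Since $\sum_j\nabla f_j(x^\star)=0$, equation (1) becomes $e=y+m+r$ with

$$m_i^t=\frac\eta n\sum_j\sum_{\ell_{ij}\le k<\delta_{ij}}h_j^{t-k},$$

$$r_i^t=\frac\eta n\sum_j\Bigl[\sum_{k=1}^{D-1}\Bigl(\frac kD-\mathbf 1_{k\ge\delta_{ij}}\Bigr)\xi_j^{t-k}+\min(t+1,\delta_{ij})\nabla f_j(x^\star)\Bigr].$$

Put $\nu=|e^0|/\eta+\|\xi\|/\sqrt{nD}+\zeta\sqrt{T+1}$. Cauchy–Schwarz, the bound $\delta_{ij}-\ell_{ij}\le D$, and orthogonality of the noises give

$$\|\partial u\|\le\eta H,\quad\|\partial b\|\le\eta\nu,\quad\|m\|\le\eta D\sqrt{\varepsilon_0}\,H,\quad\|r\|\le\eta D\nu.\tag{4}$$

The noise assumption gives

$$\nu\le\sqrt{\tfrac M{nD}}\,H+B,\qquad B:=\frac{|e^0|}\eta+\Bigl(\zeta+\frac{\sqrt M\zeta+\sigma}{\sqrt{nD}}\Bigr)\sqrt{T+1}.\tag{5}$$

To prove (2), and hence stability, it suffices to show $H\le C'B$ for every $T$.

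### A.2 Two energy inequalities

Define the outflow at the root and the variation of the gradients over $D$ rounds:

$$S^t=\frac1n\sum_jh_j^{t-p_j},\qquad\Omega^2=\frac1n\sum_j\max_{0\le k\le D}\sum_{t\le T}\mathbb E|h_j^t-h_j^{t-k}|^2 .$$

**Lemma 1 (Outflow).** $\langle h,\partial u\rangle\le-\frac\eta2\|S\|^2$.

*Proof.* For $0\le p\le D$, let $a_p^t=\frac1n\sum_{j:p_j=p}h_j^t$. Define

$$R_p^t=R_{p-1}^{t-1}+a_p^t,\qquad S_p^t=S_{p+1}^{t-1}+a_p^t,\qquad R_{-1}=S_{D+1}=0.$$

Then $S_0=S$, and $\partial u_i^t=-\eta(a_p^t+R_{p-1}^{t-1}+S_{p+1}^{t-1})$ for $p=p_i$. Moreover,

$$2a_p^t\cdot(a_p^t+R_{p-1}^{t-1}+S_{p+1}^{t-1})=|R_p^t|^2-|R_{p-1}^{t-1}|^2+|S_p^t|^2-|S_{p+1}^{t-1}|^2 .$$

Sum over $p$ and $t\le T$. Every negative term cancels or vanishes, and every term $|S_0^t|^2$ survives. ∎

**Lemma 2 (Slowly varying gradients).**

$$\langle h,y\rangle\le\eta D\bigl[\tfrac12(\|S\|+\Omega)^2+H\Omega\bigr]+\eta D\bigl[\tfrac12\nu^2+H\nu\bigr].$$

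*If $\xi=0$, the second summand can be replaced by $|e^0|^2/(2\eta)$.*

*Proof.* With $z^t=e^0-\eta\sum_{s<t}(\bar h^s+\bar\xi^s)$, we have

$$y_i^t=(z^t-\eta\bar h^t)+\frac\eta n\sum_j\sum_{0\le k<\ell_{ij}}h_j^{t-k}+\eta\sum_{k=1}^{D-1}\Bigl(1-\frac kD\Bigr)\bar\xi^{t-k}.$$

For the first term, expanding $\mathbb E|z^{t+1}|^2$ and telescoping gives

$$\langle h,z-\eta\bar h\rangle\le\frac{|e^0|^2}{2\eta}+\frac{\eta\|\xi\|^2}{2n}\le\frac{\eta D\nu^2}2 .$$

The third term has norm at most $\eta D\nu$. The second is within $\eta D\Omega$ in norm of $\frac\eta n\sum_j\ell_{ij}h_j^t$. At a fixed time, put $A_p=\frac1n\sum_{j:p_j<p}h_j$. Then

$$\frac1{n^2}\sum_{i,j}\ell_{ij}\,h_i\cdot h_j=\sum_{p=1}^D2A_p\cdot(\bar h-A_p)\le\frac D2|\bar h|^2 .$$

Finally, $\|\bar h\|\le\|S\|+\Omega$. ∎

Since $H^2/L\le\langle h,e\rangle$, Lemma 2 and (4) give, at every horizon,

$$H^2\le\eta LD\Bigl[\tfrac12(\|S\|+\Omega)^2+\tfrac12\nu^2+H\bigl(\Omega+2\nu+\sqrt{\varepsilon_0}H\bigr)\Bigr].\tag{6}$$

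### A.3 Lower bounds in Theorem 1

Inserting $\|S\|\le H$ and $\Omega\le2H$ in (6) gives $H^2\le\eta LD(9H^2+\frac32\nu^2)$. By (5), $\eta$ is stable whenever

$$\eta LD\,\bigl(9+3M/(nD)\bigr)<1 .$$

This proves the lower bounds when $M>nD$ or $\varepsilon$ is bounded away from zero.

For small $\varepsilon$, put $K=\max(1,\eta LD)$ and

$$\beta=\frac{e^{-\sqrt{8K}}}{400K^2},\qquad\theta=\frac{\beta^2}{K^2}.$$

We claim that $\sqrt\varepsilon\le\theta/4$ implies $H\le2B/\theta$. This suffices, because the hypothesis holds whenever $\varepsilon\le e^{-C\sqrt K}$.

Suppose instead that $H>2B/\theta$. Then (5) gives $\nu+\sqrt{\varepsilon_0}H\le\theta H$. Let $g_i^t=\nabla\varphi_i(y_i^t)$. By (4), $\|g-h\|\le K\theta H\le\beta H$.

**Step 1: the outflow and the last rounds are small.** At any horizon up to $T$, with $H$ kept at horizon $T$, Lemma 1 and (4) give

$$\langle g,\partial y\rangle=\langle h,\partial u\rangle+\langle g-h,\partial u\rangle+\langle g,\partial b\rangle\le-\tfrac\eta2\|S\|^2+3\eta K\theta H^2 .$$

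By (3), $\|S\|\le3\beta H$, and $\frac1n\sum_i\mathbb E|g_i^t|^2\le6\eta LK\theta H^2$ for all $t\le T$. So $g$ has norm at most $3\beta H$ over the last $D$ rounds. Writing primes for horizon $T-D$, we obtain

$$H\le H'+4\beta H.\tag{7}$$

**Step 2: the outflow controls all increments.** By the definitions,

$$\partial u_i^t=-\eta S^{t+p_i}+\frac\eta n\sum_{j:p_j<p_i}\bigl(h_j^{t+\ell_{ij}}-h_j^{t-\ell_{ij}}\bigr).$$

Let $\alpha_i^2=\sum_{t\le T-p_i}\mathbb E|\partial y_i^t|^2$. Replacing $h$ by $g$ in the sum costs at most $2\eta\beta H$ in this norm. Each resulting difference is a sum of $2\ell_{ij}$ increments of $g_j$, all at times at most $T-p_j$. Adding the bounds for $S$ and $\partial b$ gives

$$\alpha_i\le6\eta\beta H+\frac{2\eta L}n\sum_{j:p_j<p_i}\ell_{ij}\alpha_j .$$

Iterate this inequality. There are at most $n^k/k!$ chains $p_i>p_{j_1}>\dots>p_{j_k}$, and the product of the gaps in each is at most $(D/k)^k\le D^k/k!$. Therefore

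$$\alpha_i\le6\eta\beta H\sum_{k\ge0}\frac{(2K)^k}{(k!)^2}\le6\eta\beta e^{\sqrt{8K}}H .$$

**Step 3: contradiction.** Put $\chi=K\beta e^{\sqrt{8K}}=1/(400K)$, so that $\beta\le\chi$. Then

$$\Omega'\le2\|g-h\|+DL\max_i\alpha_i\le8\chi H .$$

Applying (6) at horizon $T-D$ gives $H'^2\le71K\chi H^2<H^2/4$. (If $T<D$, then $H'=0$.) This contradicts (7). ∎

### A.4 Proof of Theorem 2

Give two adjacent clients the loss $Lx^2/2$ and all others the zero loss. Both clients follow $x^{t+1}=(1-2\eta L/n)x^t$. Hence no step above $n/L$ is stable on any graph.

On the path, take an endpoint as root, so that $m=\frac\eta nh$. Let $M=0$ and $\kappa=1/L-\eta/n>0$. We have $y=e-\frac\eta nh-r$ and

$$\langle h,\partial h\rangle=\tfrac12\Bigl(\|\partial h\|^2+\frac1n\sum_i\mathbb E|h_i^T|^2\Bigr).$$

Thus (3), (4) and Lemma 1 give

$$\tfrac\kappa2\|\partial h\|^2-2\eta D\nu H\le\langle h,\partial y\rangle\le-\tfrac\eta2\|S\|^2+\eta\nu H .$$

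Since $\Omega\le D\|\partial h\|$, it follows that $\|S\|+\Omega\le C'\sqrt{\nu H}$. By Lemma 2,

$$\kappa H^2\le\langle h,y\rangle+\eta D\nu H\le C'\bigl(\nu H+\nu^2+H\sqrt{\nu H}\bigr).$$

After enlarging $C'$, this gives $H\le C'\nu\le C'B$. So every $\eta<n/L$ is stable.

For the last claim, $r=0$ and $\kappa=3/(4L)$. Put $F_0=f(x^0)-f(x^\star)$. Here $\partial u=\partial e-\frac\eta n\partial h-e^0\mathbf 1_{t=0}$. Sum the convexity inequality over $t\ge1$ and use $\frac1n\sum_i|h_i^0|^2\le2LF_0$. This gives $\langle h,\partial u\rangle\ge\frac\kappa2\|\partial h\|^2-2F_0$. By Lemma 1,

$$\eta\|S\|^2\le4F_0,\qquad\Omega^2\le\tfrac{16}3LD^2F_0 .$$

Now use $h_i\cdot e_i\ge\varphi_i(e_i)+|h_i|^2/(2L)$ and the noiseless form of Lemma 2:

$$\frac1n\sum_{i,\,t\le T}\varphi_i(e_i^t)+\frac{H^2}{4L}\le\frac{|e^0|^2}{2\eta}+\eta D\bigl(\|S\|^2+\Omega^2\bigr)+\eta DH\Omega .$$

Bound $\eta DH\Omega$ by $H^2/(4L)+L\eta^2D^2\Omega^2$. The coefficient of $F_0$ is then at most $4D+\frac43nD^3+\frac13n^2D^4\le n^6$. ∎

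## Appendix B: Stability Forces a Line

Assume that $\eta$ is stable, and put $K=\eta LD$.

### B.1 A spectral condition

Take $f_i=\frac{\lambda_i}2(x-b_i)^2$ with $0\le\lambda_i\le L$. Let $\Lambda=\operatorname{diag}(\eta\lambda_i/n)$ and $W(q)=(q^{\delta_{ij}})_{i,j}$. For any unbiased estimator, the generating function $v(q)=\sum_tv^tq^t$ of $v^t=\Lambda^{1/2}(\mathbb Ex^t-b)$ satisfies

$$\bigl[(1-q)I+\Lambda^{1/2}W(q)\Lambda^{1/2}\bigr]v(q)=v^0 .$$

Stability makes $v(q)$ converge for $|q|<1$, and $v^0$ is arbitrary on the support of $\Lambda$. Hence

$$(1-q)I+\Lambda^{1/2}W(q)\Lambda^{1/2}\ \text{ is invertible for all }|q|<1\text{ and all diagonal }0\le\Lambda\le\tfrac K{nD}I.\tag{8}$$

### B.2 Clients must cluster

We use Markov's inequality: a real polynomial of degree at most $k$, bounded in modulus by $A$ on $[0,X]$, has derivative bounded by $2k^2A/X$ there.

**Lemma 3 (Clustering).** *Let $0<\rho\le1$. Every set $U$ of at least $Cn/(K\rho^2)$ vertices contains a vertex with at least $c\rho^4|U|$ vertices of $U$ within distance $\rho D$.*

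*Proof.* Put $N=\lceil4/\rho\rceil$, $X=10^4N^2$ and $T=4D$. Suppose that each such ball contains at most a fraction $\beta=(2X)^{-2}$ of $U$. For $x\in[0,X]$, let

$$A(q)=\frac x{T|U|}\,\frac{W_U(q)}{1-q},\qquad\Phi(q)=\log\det(I+A)-\operatorname{tr}A,$$

where $W_U$ is the principal submatrix on $U$. The lower bound on $|U|$ lets us apply (8). So $\Phi$ is holomorphic in the unit disc, with $\Phi(0)=0$.

Applying $\log\det P\le\operatorname{tr}(P-I)$ to $P=(I+A)^*(I+A)$ gives

$$\operatorname{Re}\Phi\le\tfrac12\|A\|_F^2\le\frac{x^2}{2T^2|1-q|^2}.$$

On $|q|=1-1/T$, the function $\operatorname{Re}\Phi$ has mean zero and $|1-q|^{-2}$ has mean at most $T$. So $|\operatorname{Re}\Phi|$ has mean at most $x^2/T$. The $T$-th Fourier coefficient of $\operatorname{Re}\Phi$ is $\frac12\Phi_T|q|^T$, where $\Phi_T$ is the Taylor coefficient. Since $|q|^T\ge1/4$, we get $|T\Phi_T|\le8x^2$.

Let $P_k=\delta_{v_1v_2}+\dots+\delta_{v_kv_1}$ for independent uniform $v_1,\dots,v_k\in U$. Expanding the logarithm in traces gives

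$$-T\Phi_T=\sum_{k\ge2}a_k(-x)^k,\qquad a_k=\frac1{kT^{k-1}}\,\mathbb E\Bigl[\binom{T-P_k+k-1}{k-1}\mathbf 1_{P_k\le T}\Bigr].$$

Since $P_3\le3D$, we have $a_3\ge1/96$. Since $P_k\ge k$, we have $0\le a_k\le\Pr(P_k\le T)/k!$.

If $P_k\le T$, at most $N$ of the first $k-1$ steps have graph distance above $\rho D$. For $k\ge2N+2$, it follows that

$$\Pr(P_k\le T)\le2^k\beta^{k-1-N}\le X^{-k}.$$

These terms contribute at most $x^2$ in total. Hence $\sum_{k=2}^{2N+1}a_k(-x)^{k-2}$ is bounded by $9$ on $[0,X]$. Markov's inequality at $0$ gives $a_3\le72N^2/X<1/96$, a contradiction. ∎

### B.3 Forbidden arrangements of clusters

A *$\theta$-pattern* is one of the following metrics $\mathsf d$:

- a triangle with sides $1,a,b$, where $a,b\le1$ and $a+b-1\ge\theta$;
- a rectangle with consecutive sides $a,b,a,b$ and both diagonals equal to $1$, where $a+b=1$ and $a,b\ge\theta$.

**Lemma 4 (Patterns).** *There is a universal $k\ge3$ such that, for all sufficiently small $\theta$, the following is impossible. There are a $\theta$-pattern $\mathsf d$, a scale $R\ge\theta D$, and vertex sets $U_\alpha$ of size at least $\theta^{-k}n/K$, one for each point of the pattern, with*

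$$|\delta_{ij}-R\,\mathsf d_{\alpha\alpha'}|\le\theta^kD\qquad\text{for all }\alpha,\alpha',\ i\in U_\alpha,\ j\in U_{\alpha'}.$$

*Proof.* Let $Z(s)=(e^{-s\mathsf d_{\alpha\alpha'}})$.

**Step 1: a robust unstable root.** We find a diagonal matrix $\mathsf T$ with entries $t_\alpha\in[\theta^C,\theta^{-C}]$ and a closed disc in $\{\operatorname{Re}s>0,\ 1\le|s|\le5\}$ with two properties. The function $\det(Z+s\mathsf T)$ has a zero inside the disc, and it has modulus at least $\theta^C$ on the boundary. We may allow zero entries in $\mathsf T$, since Rouché's theorem lets us replace them by a high power of $\theta$.

We use one local observation. Let $F(s,\mu)$ be holomorphic and universally bounded on the unit bidisc around $(\mathrm i\pi,0)$. Suppose that at the center $F=0$ and

$$-\operatorname{Re}\bigl(F_\mu\overline{F_s}\bigr)\ge\psi,$$

where $\psi>0$ is small. Then $|F_s|\ge c\psi$. For $\mu=\psi^5$, the linearization of $F$ has a zero with real part at least $c\psi^6$, within $C\psi^4$ of $\mathrm i\pi$. On a circle of radius $c\psi^6/2$ around that zero, the linearization has modulus at least $c'\psi^7$ and the remainder is $O(\psi^8)$. By Rouché's theorem, $F(\cdot,\mu)$ has a zero inside, and $|F|\ge c'\psi^7/2$ on the circle.

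*Triangles.* Put $x=a+b-1$. For the equilateral triangle, $\det Z=(1-e^{-s})^2(1+2e^{-s})$ vanishes at $\log2+\mathrm i\pi$. So $\mathsf T=0$ and a fixed disc work whenever $x\ge1-c_0$, for a universal $c_0>0$.

Otherwise take $\mathsf T=\operatorname{diag}(0,0,1/\mu)$, where the third point is opposite the side of length $1$. Let

$$F=\mu\det(Z+s\mathsf T)=s(1-e^{-2s})+\mu\det Z(s).$$

At the center, $F_s=2\pi\mathrm i$ and $F_\mu=-(e^{-\mathrm i\pi a}+e^{-\mathrm i\pi b})^2$. Since $|a-b|\le1-x$,

$$-\operatorname{Re}(F_\mu\overline{F_s})=8\pi\cos^2\!\Bigl(\frac{\pi(a-b)}2\Bigr)\sin(\pi x)\ge c\theta^3 .$$

The observation applies.

*Rectangles.* The eigenvalues of $Z$ are $\phi_{\pm\pm}=(1\pm e^{-sa})(1\pm e^{-sb})$. Put $t_0=\frac2\pi\sin\pi b$, $\mathsf T=t_0(1-\mu)I$ and $F=\phi_{++}+t_0(1-\mu)s$.

At $s=\mathrm i\pi$, we have $\phi_{++}=-\mathrm i\pi t_0$ and $\operatorname{Re}(\phi_{++}'/\phi_{++})=-\frac12$. So $F=0$ at the center, and

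$$-\operatorname{Re}(F_\mu\overline{F_s})=\pi^2t_0^2/2\ge8\theta^2 .$$

Apply the observation with $\psi=\theta^2$. At $s=\mathrm i\pi$, we also have $\phi_{--}=\mathrm i\pi t_0$, while $\phi_{+-}$ and $\phi_{-+}$ are real. The other three factors of the determinant therefore have modulus at least $\pi t_0\ge4\theta$ at the center, and at least $\theta$ on the disc.

**Step 2: transfer to the graph.** The sets $U_\alpha$ are disjoint, because $R\mathsf d_{\alpha\alpha'}\ge\theta^2D$ for $\alpha\ne\alpha'$. Taking $i=j$ in the hypothesis gives $1/R\le\theta^{k-1}$.

Put $\Lambda_i=1/(Rt_\alpha|U_\alpha|)$ on $U_\alpha$ and zero elsewhere. This is admissible in (8) when $k$ is large. Let $q=e^{-s/R}$, and let $J$ have the unit-normalized indicators of the $U_\alpha$ as columns. Compare

$$R\bigl[(1-q)I+\Lambda^{1/2}W\Lambda^{1/2}\bigr]\qquad\text{and}\qquad sI+J\mathsf T^{-1/2}Z\mathsf T^{-1/2}J^\top .$$

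On the disc, they differ in operator norm by at most $C\theta^{k-1}(1+\sum_\alpha1/t_\alpha)$.

The second matrix is orthogonally equivalent to $sI\oplus\mathsf T^{-1/2}(Z+s\mathsf T)\mathsf T^{-1/2}$. By Step 1 and Cramer's rule, its inverse has norm at most $\theta^{-C}$ on the boundary, with $C$ independent of $k$.

For large $k$, every matrix on the segment between the two is therefore invertible on the boundary. By the argument principle, the first matrix is singular somewhere inside. There $|q|<1$, contradicting (8). ∎

### B.4 Upper bounds in Theorem 1

**Geometry.** We first show that $\varepsilon_0\le CK^{-c}$. Since $\varepsilon_0\le1$, we may assume that $K$ is large. Define $\rho,\theta_1,\theta$ by

$$K=\rho^{-14},\qquad\rho=\theta_1^{k+1},\qquad\theta_1=\theta^{k+1}.$$

Call a vertex *heavy* if its ball of radius $\rho D$ has at least $\rho^6n$ vertices. Fewer than $\rho n$ vertices are not heavy, since otherwise Lemma 3 would find a heavy one among them.

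Appendix A.4 gives $K\le nD\le n^2$, so $\rho^6n>1$ and hence $\rho D\ge1$. For $i,j$ in the balls around heavy vertices $u,v$, we thus have $|\delta_{ij}-d_{uv}|\le3\rho D$. These balls are large enough for Lemma 4 with either $\theta$ or $\theta_1$.

Put $\lambda=\theta_1D$. By Lemma 4 with $\theta_1$, in every triangle of heavy vertices the sum of the two shorter sides exceeds the longest by less than $\lambda$.

Choose heavy vertices $v_0,v_1$ at maximal distance $R$, and write $P_v=d_{v_0v}$. Every heavy $v$ satisfies $0\le P_v+d_{v_1v}-R<\lambda$. Suppose that some heavy pair has

$$d_{uv}-|P_u-P_v|>5\theta D .$$

Then $uv$ must be the longest side of both triangles $v_0uv$ and $v_1uv$, so

$$P_u+P_v<d_{uv}+\lambda,\qquad d_{v_1u}+d_{v_1v}<d_{uv}+\lambda .$$

Adding gives $R-\lambda<d_{uv}\le R$, and then $|P_u+P_v-R|\le\lambda$. So the distances among $v_0,u,v_1,v$ are within $2\lambda$ of those of the rectangle with sides $P_u$ and $R-P_u$.

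Both sides exceed $\theta D$, because $2\min(P_u,P_v)\ge d_{uv}-|P_u-P_v|>5\theta D$. Since $2\lambda+3\rho D\le\theta^kD$, this contradicts Lemma 4.

Using $v_0$ as root therefore gives $w\le(5\theta+2\rho)D$. Hence $\varepsilon_0\le8\theta$, as required.

**Noise.** We next show that, for $M>0$,

$$\frac{nD}M\ge c\min\bigl(K,\varepsilon_0^{-1/2}\bigr).\tag{9}$$

Take $f_i=L|x|^2/2$, $x^0\ne0$, and noise of variance exactly $M|h_i^t|^2$. Put

$$A(q)=\frac{\eta L}n\frac{W(q)}{1-q},\qquad\Theta(q)=(I+A)^{-1}A=\sum_t\Theta^{(t)}q^t .$$

The matrix $\Theta$ is symmetric, and $h-\mathbb Eh=-\Theta\xi$ as generating functions. For $0<\varrho<1$, stability gives $0<V_i:=\sum_t\varrho^{2t}\mathbb E|h_i^t|^2<\infty$. Orthogonality of the noises gives

$$V_i\ge M\sum_j\Pi_{ij}V_j,\qquad\Pi_{ij}=\sum_t\varrho^{2t}\bigl(\Theta^{(t)}_{ij}\bigr)^2 .$$

Divide by $V_i$, sum over $i$, and use $V_i/V_j+V_j/V_i\ge2$. By Parseval's identity,

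$$\frac nM\ge\frac1{2\pi}\int_{-\pi}^\pi\|\Theta(\varrho e^{\mathrm i\omega})\|_F^2\,d\omega .$$

With $v_j=e^{\mathrm i\omega p_j}$, we have

$$\operatorname{Re}\,v^*W(e^{\mathrm i\omega})v\ge\sum_{i,j}\cos^2(\omega\ell_{ij})-|\omega|n^2D\varepsilon_0\ge n^2\bigl(\tfrac12-|\omega|D\varepsilon_0\bigr).$$

The last step uses $\sum_{i,j}\cos(2\omega\ell_{ij})=|\sum_jv_j^2|^2\ge0$. Consequently $\|A(e^{\mathrm i\omega})\|_{\rm op}>1$ for

$$0<|\omega|<\omega_0:=\frac1{4D}\min(D,K,1/\varepsilon_0).$$

Since $A=\Theta(I+A)$, the bound $\|A\|_{\rm op}\ge1$ implies $\|\Theta\|_{\rm op}\ge\frac12$. Letting $\varrho\to1$, Fatou's lemma gives $n/M\ge\omega_0/(4\pi)$.

At least a fraction $1/(D+1)$ of ordered pairs have $p_i=p_j$, and each has $\delta_{ij}-\ell_{ij}\ge1$. So $\varepsilon_0\ge1/(2D^2)$, and (9) follows.

**Conclusion.** For $K\ge1$, the two estimates give $\varepsilon=\varepsilon_0+M/(nD)\le CK^{-c}$. Hence every stable step satisfies $K\le(2+1/\varepsilon)^C$. If $M>nD$, this gives $K\le C$, and (9) then gives $K\le CnD/M$. ∎

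## Appendix C: Proof of Theorem 3

The prism consists of $n/3$ triangular layers and has $D=n/3$. A root in an end layer shows that $w\le2$. The lower bound follows from Theorem 1.

For the upper bound, we trap a wave between two walls of high curvature. Let $n$ be large. Label $4m+1$ consecutive layers by $|p|\le2m$, with $m=\Theta(n)$. Put $\beta=(\log m/m)^2$. Let $B_p=\beta$ for $m\le|p|\le2m$ and $B_p=0$ otherwise, and take $\Lambda=B/(1+B)$ on each layer. It suffices to violate the invertibility in (8) for this $\Lambda$, since then $\eta^\star L\le n\beta$.

**Reduction to a recurrence.** On vectors constant on layers, $W=(1+2q)Q-(1-q)I$, where $Q=(q^{|p-p'|})$. With $y=(I-\Lambda)v$, the equation $(1-q)v+W\Lambda v=0$ becomes

$$(1-q)y+(1+2q)QBy=0 .$$

Put $q=e^{-s}$. The tridiagonal inverse of $Q$ turns this into

$$y_{p+1}+y_{p-1}=\bigl(2\cosh s+B_p(e^s+3+2e^{-s})\bigr)y_p\quad(|p|\le2m),\qquad y_{\pm(2m+1)}=e^{-s}y_{\pm2m}.\tag{10}$$

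**An even solution.** Let $s=(\mathrm i\pi/2+z)/m$ with $|z|\le1$. Define $\kappa=(\sqrt6+o(1))\log m/m$, continuously in $z$, by

$$2\cosh\kappa=2\cosh s+\beta(e^s+3+2e^{-s}).$$

For $m-1\le p\le2m+1$, set

$$y_p=e^{\kappa(2m-p)}+Ae^{-\kappa(2m-p)},\qquad A=\frac{e^{-s}-e^{-\kappa}}{e^\kappa-e^{-s}}=1+o(1).$$

This solves (10) in the right wall, including the boundary condition. Uniformly in $z$,

$$|y_m|\ge m^2,\qquad|y_{2m}|\le3,\qquad y_{m-1}/y_m=e^\kappa+O(m^{-4}).$$

Between the walls, use $y_p=y_m\cosh(sp)/\cosh(sm)$. The two definitions agree at $p=m-1$ if

$$\tanh z=-\frac{\sinh s}{y_{m-1}/y_m-\cosh s}.$$

The right side is continuous, nonzero and $O(1/\log m)$ on $|z|\le1$. Brouwer's theorem, applied after taking $\operatorname{artanh}$, gives a solution $z\ne0$. Then $\cosh(sm)=\mathrm i\sinh z\ne0$, so we obtain a nonzero even solution of (10).

**The solution grows.** Write $s=\alpha+\mathrm i\omega$, and note that $\sin\omega>0$. Multiply (10) by the complex conjugate of $y_p$, sum over $|p|\le2m$, and take imaginary parts:

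$$2\sinh\alpha\sum_p|y_p|^2=(2e^{-\alpha}-e^\alpha)\sum_pB_p|y_p|^2-2e^{-\alpha}|y_{2m}|^2 .$$

If $\alpha\le0$, the left side is nonpositive, while the right side is at least $e^{-\alpha}(\beta m^4-18)>0$. Hence $\alpha>0$ and $|q|<1$, as required. ∎
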